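# Identifying species networks from gene trees by exchangeability alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the rooted topology of a binary species network of any level is generically identifiable, up to stacked hybrid nodes and 2-cycles, from unrooted topological gene trees under the sole assumption that lineages meeting at a node are exchangeable. In particular, branch lengths and hybridization parameters may vary among loci in an unknown way. The exceptions are exactly the features that exchangeability cannot detect. On a fixed taxon set, a number of sampled genes polynomial in the size of the network is both sufficient and necessary. For one gene per taxon we prove a trek separation theorem, which identifies the number of ancestral populations needed to separate any two groups of taxa.

## 1 Introduction

Genomic data have made it clear that many groups of species have exchanged genes, so that their history is a network and not a tree. Such a network is seen only through gene trees, which disagree because of both hybridization and incomplete lineage sorting. The *network multi-species coalescent* (NMSC) model [13, 20] accounts for the two effects and underlies inference methods such as that of Solís-Lemus and Ané [18].

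No method can consistently infer a feature that the distribution of gene trees does not determine. Baños [6] proved that, for generic NMSC parameters, gene quartet probabilities determine a level-1 network apart from its root, its 2- and 3-cycles, and the hybrid nodes of its 4-cycles. Later work treated small cycles and numerical parameters [2], the information in five-taxon trees [7], some level-2 networks [10], and a class of galled tree-child networks [1]. The tree of blobs is identifiable for every network [3], and circular orders are identifiable for outer-labeled planar blobs under further assumptions [16]. These results either restrict the class of networks or recover only coarse features.

The NMSC is itself a strong assumption. It gives every locus the same branch lengths and hybridization parameters, although selection makes the amount of introgression vary along a genome [17]. The equalities used in [6], however, are linear in the gene tree probabilities, and they come from one qualitative property: lineages that reach the same place are *exchangeable*. This property survives variation among loci, correlated inheritance and non-Kingman coalescence. We therefore ask: if nothing but exchangeability is assumed, what do gene trees determine about an arbitrary network?

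Our main result, Theorem 1 of Section 7, answers this question. Each network has a *reduced network*, which forgets only 2-cycles and the arrangement of consecutive hybrid nodes. Networks with the same reduction produce the same gene tree distributions under exchangeable models. Conversely, suppose the reduction has $s$ nodes. We construct one linear function of the probabilities of unrooted gene trees on at most $18s^5$ genes which is generically nonzero on the given network. It vanishes under every exchangeable model on every network whose reduction is different and no larger. Thus the reduced network is generically identifiable, including its root, its 3-cycles and the direction of every hybridization. This is a statement about identifiability, and we do not propose the function as a practical statistic.

A second result, Theorem 2 of Section 8, needs only one gene per taxon. It extends the differences of quartet probabilities in [6] to signed sums over trees on $2k$ taxa, and characterizes their vanishing on any network. The criterion is the trek separation of Sullivant, Talaska and Draisma [19] for Gaussian graphical models.

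Several earlier ideas are used. Allman, Degnan and Rhodes [4, 5] obtained linear invariants of species trees by exchanging lineages. The robustness of linear invariants to mixtures goes back to Lake [11]. Zhu and Degnan [21] showed that additional genes can separate otherwise indistinguishable networks, and Pardi and Scornavacca [14] advocated canonical forms for networks that cannot be separated.

Sections 2 and 3 introduce reduced networks and their structure. Section 4 defines exchangeable models, and Section 5 expresses their probabilities through weighted sums. Section 6 gives an algebraic test for a node and its two children. Section 7 proves the main result, and Section 8 contains the results on small samples.

## 2 Phylogenetic networks

### 2.1 Rooted networks

Throughout, $X$ is a set of $n\ge2$ taxa.

**Definition 1.** A *network* $\mathcal N$ on $X$ is a finite directed acyclic graph whose nodes are:

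1. one *root* $r$, of indegree 0 and outdegree 2;
2. *leaves*, of indegree 1 and outdegree 0, identified with the elements of $X$;
3. *tree nodes*, of indegree 1 and outdegree 2;
4. *hybrid nodes*, of indegree 2 and outdegree 1.

A pair of parallel edges, or *2-cycle*, is allowed. A *stack* is an edge joining two hybrid nodes. We add a *root edge* $e_r$ above $r$, and write $v(e)$ for the lower end of an edge $e$. Networks are considered equal if they are isomorphic by a map fixing $X$.

### 2.2 Reduced networks

**Definition 2.** Define a map $\rho$ on the nodes of $\mathcal N$ from the leaves upward. For a leaf $x$, let $\rho(x)=x$. If all children of a nonleaf node $v$ have the same image $u$, let $\rho(v)=u$. Otherwise let $\rho(v)=v$. The nodes fixed by $\rho$ are *junctions*.

The *reduced network* $\mathcal R(\mathcal N)$ has the junctions as nodes, with an edge from $v$ to $\rho(u)$ for each child $u$ of a junction $v$. The *color* of an edge $e$ of $\mathcal N$ is $\rho(v(e))$.

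Each nonleaf node of $\mathcal R(\mathcal N)$ has two distinct children, and may have any number of parents. A *family* is the unordered set consisting of such a node and its children.

**Example 1.** Let $r$ have children $u,v$, let $u$ have children $b,h$, let $v$ have children $c,h$, and let the hybrid node $h$ have child $a$. All nodes but $h$ are junctions. The families are $\{u,a,b\}$, $\{v,a,c\}$ and $\{r,u,v\}$. Inserting 2-cycles into edges does not change the reduced network. Making $b$ the hybrid taxon does.

## 3 Structure of reduced networks

**Lemma 1.** *Let $\mathcal N$ have $s$ junctions and $k$ hybrid nodes, and let $\mathcal R=\mathcal R(\mathcal N)$.*

1. *If $u$ is below $v$ in $\mathcal N$, then $\rho(u)$ is below or equal to $\rho(v)$ in $\mathcal R$, and strictly below if $v$ is a junction.*
2. *$\mathcal R$ is acyclic with root $\rho(r)$, every nonleaf junction is above at least two taxa, and $3\le s\le 2n+k-1$.*
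3. *A network without stacks or 2-cycles is determined, among such networks, by its reduction.*

*Proof.* Part 1 holds by definition when $u$ is a child of $v$, and so in general. Edges of $\mathcal R$ come from directed paths of $\mathcal N$, so $\mathcal R$ is acyclic, and part 1 identifies its root. A lowest nonleaf node at or below a given nonleaf junction has two distinct leaves as children. There are $n+k-1$ nodes of outdegree 2 in $\mathcal N$, which completes part 2.

For part 3, suppose $v$ is a lowest node of outdegree 2 that is not a junction. As there are no stacks, each edge out of $v$ ends at $\rho(v)$ or at a hybrid parent of $\rho(v)$. Since $\rho(v)$ has only one parent edge, both edges end at the same hybrid node, giving a 2-cycle. Hence only hybrid nodes fail to be junctions, and $\mathcal N$ is recovered by inserting a hybrid node above each node of $\mathcal R$ with two parents. $\Box$

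Although a family does not specify which member is the parent, the families together determine the reduced network.

**Lemma 2.** *Let $\pi$ be a bijection between the nodes of reduced networks $\mathcal R$ and $\mathcal R'$ that fixes $X$. If every family of $\mathcal R'$ is the image of a family of $\mathcal R$, then $\pi$ is an isomorphism.*

*Proof.* We show by upward induction in $\mathcal R'$ that the children of $v'$ are the images of the children of $\pi^{-1}(v')$. This holds for leaves. Otherwise, the family with parent $v'$ is the image of a family with some parent $v$. If $\pi(v)$ were a child of $v'$, the induction hypothesis would make $v'$ a child of $\pi(v)$, giving a directed cycle. So $\pi(v)=v'$. $\Box$

## 4 Exchangeable models and concordance factors

A *sample* is a finite nonempty set of genes, each assigned to a taxon. Their lineages start at the leaves and move upward. The lineages arriving at a node are divided among the edges directly above it. In each edge they are joined into a forest of rooted binary trees, in which a lineage that does not coalesce counts as a one-leaf tree. Each tree delivers one lineage to the upper end of the edge. In the root edge all lineages join into one tree.

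**Definition 3.** A *history* is the record of these divisions and forests, without times or orders of events. Its *plan* lists, for each edge $e$, the multiset of unlabeled shapes in the forest $F_e$. A probability distribution on histories is an *exchangeable model* if histories with the same plan are equally likely.

Given a plan, fix a copy of each forest. At each node choose a bijection from the arriving lineages to the leaves of the forests directly above. These choices glue the forests into a history, and each history with this plan arises $\prod_e|\mathrm{Aut}(F_e)|$ times. Thus a model is exchangeable exactly when, given the plan, the bijections may be taken independent and uniform. This is the invariance under permutations of lineages described in [6], required only at nodes. The distribution of the plan is arbitrary.

Let $n_e$ be the number of lineages entering $e$, and $c_e$ the number of coalescences in $e$. Let $\operatorname{rk}(F)$ be the number of orderings of the coalescences of a forest $F$ that respect ancestry. Under the NMSC with edge lengths $\lambda_e>0$ and hybridization parameters $\gamma_e\in(0,1)$, a history has probability

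$$
\prod_e \operatorname{rk}(F_e)\,g_{n_e,c_e}(\lambda_e)\prod_{e\text{ hybrid}}\gamma_e^{\,n_e}. \tag{1}
$$

Here $g_{i,c}(\lambda)$ is the probability that $i$ lineages undergo a specified sequence of $c$ mergers, and no others, in time $\lambda$. It is an entire function with leading term $\lambda^c/c!$. For the root edge it is replaced by a positive constant depending on $n_{e_r}$.

By (1) the NMSC is exchangeable. So are the models of correlated inheritance in [8], coalescents with multiple mergers resolved uniformly at random, and all mixtures of these.

We single out one type of mixture. In the *NMSC with locus effects*, each locus multiplies the lengths $\lambda_e$, and the odds $\gamma/(1-\gamma)$ at each hybrid node, by random positive factors. The factors may have any fixed joint distribution bounded away from $0$ and $\infty$. The ordinary NMSC is the case in which all factors equal 1. *Generic parameters* are all $(\lambda,\gamma)$ outside a set of measure zero.

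**Lemma 3.** *An exchangeable model induces an exchangeable model on every subsample.*

*Proof.* Condition on the plan, and on which leaves of its forests are ancestral to the subsample. Call these leaves, and the trees containing them, marked. The second condition says precisely that each bijection sends the marked lineages onto the marked leaves. The restricted bijections are therefore independent and uniform, and they glue the pruned forests into the history of the subsample. $\Box$

**Definition 4.** Let $T$ be an unrooted binary tree with leaves labeled by taxa, repetitions allowed. Assign distinct genes of those taxa to its leaves. The *concordance factor* $CF_T$ is the probability that the gene tree displays $T$ on these genes. We write $\mathcal C_m(\mathcal N)$ for the set of distributions of unrooted gene trees, with $m$ genes per taxon, under all exchangeable models on $\mathcal N$.

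By exchangeability at the leaves, $CF_T$ does not depend on the assignment of genes. The set $\mathcal C_m(\mathcal N)$ is a convex polytope, since there are finitely many plans. Definitions 3 and 4 apply unchanged to reduced networks.

**Proposition 1.** *For every $m$, $\mathcal C_m(\mathcal N)=\mathcal C_m(\mathcal R(\mathcal N))$.*

*Proof.* Call an edge of $\mathcal N$ *principal* if it is the root edge or its upper end is a junction. These correspond to the edges of $\mathcal R=\mathcal R(\mathcal N)$.

Fix a plan on $\mathcal N$ and the bijections at all nonjunctions. Gluing along these bijections produces larger trees, each with its root on a principal edge $e$. All edges meeting at a nonjunction have the same color, so all leaves of such a tree lie at $\rho(v(e))$. We obtain a plan on $\mathcal R$, glued at the junctions by independent uniform bijections. By convexity, $\mathcal C_m(\mathcal N)\subseteq\mathcal C_m(\mathcal R)$.

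Conversely, place the forests of a plan on $\mathcal R$ on the principal edges. For each principal $e$, choose a path from $\rho(v(e))$ up to $v(e)$ containing no other junction. Add to each edge of this path a one-leaf tree for every leaf of $F_e$. This gives a plan on $\mathcal N$ for which the preceding construction always returns the original plan. $\Box$

Thus no more than the reduced network can be identified from exchangeability.

## 5 Computing concordance factors

### 5.1 Weighted histories

A system of *weights* $f$ on $\mathcal N$ assigns a real number $f_e(\sigma)$ to each edge $e$ and rooted binary shape $\sigma$. For a history $H$, let

$$f(H)=\prod_e\prod_{\sigma\in F_e}f_e(\sigma).$$

Let $W_f(T)$ be the sum of $f(H)$ over histories of the genes at the leaves of $T$ whose unrooted gene tree is $T$. For a linear function $\Lambda=\sum_T\xi_T\,CF_T$, put $\Lambda[f]=\sum_T\xi_TW_f(T)$. We call $\Lambda$ *homogeneous* if all its trees are on the same sample.

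*Coalescent weights* are those of the form

$$f_e(\sigma)=\beta_e\,t_e^{\,c}\operatorname{rk}(\sigma)/c!,$$

where $\sigma$ has $c+1$ leaves, and $\beta_e=t_e=1$ on the root edge.

**Lemma 4.** *Let $\Lambda$ be a linear function of concordance factors.*

1. *If $\Lambda[f]=0$ for all weights on $\mathcal N$, then each homogeneous part of $\Lambda$ vanishes under every exchangeable model on $\mathcal N$.*
2. *If $\Lambda$ is homogeneous and $\Lambda[f]\ne0$ for some coalescent weights on $\mathcal N$, then $\Lambda\neq0$ for generic parameters of the NMSC on $\mathcal N$, with any given locus effects.*

*Proof.* For a plan $\Pi$, let $D_\Pi=\sum_T\xi_T\,\#(T,\Pi)$, where $\#(T,\Pi)$ counts histories with plan $\Pi$ and unrooted gene tree $T$. Distinct plans give distinct monomials in $f$, so the hypothesis of part 1 says that every $D_\Pi$ is zero. A plan determines the number of genes from each taxon. By Lemma 3, the value of a homogeneous part of $\Lambda$ under an exchangeable model is a linear combination of the $D_\Pi$. This proves part 1.

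For part 2, call $\nu=(n_e,c_e)_e$ the *profile* of a plan. Let $D_\nu$ be the sum of $D_\Pi\prod_e\operatorname{rk}(F_e)$ over plans with profile $\nu$. Counting the interleavings of the orderings of the trees in each forest gives

$$\Lambda[f]=\sum_\nu D_\nu\prod_e\beta_e^{\,n_e-c_e}t_e^{\,c_e}/c_e!,$$

so some $D_\nu$ is nonzero.

Choose one edge above each hybrid node, and use its $\gamma_e$ as a coordinate. Averaging (1) over the locus effects gives $\Lambda=\sum_\nu D_\nu Q_\nu(\lambda,\gamma)$. The bounds on the locus effects make each $Q_\nu$ analytic near the closed parameter region. Moreover, $Q_\nu$ is the monomial

$$\prod_{e\ne e_r}\lambda_e^{\,c_e}\prod_{e\text{ chosen}}\gamma_e^{\,n_e}$$

times an analytic function that is positive at the origin.

For a fixed sample these exponents determine $\nu$, by counting lineages from the leaves upward. Among profiles with $D_\nu\ne0$, take one whose monomial has least degree. That monomial occurs in the Taylor series of no other nonzero term. Hence $\Lambda$ is a nonzero analytic function on a connected region, and its zero set has measure zero. $\Box$

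### 5.2 Trees with at most three leaves

Identify the words $x$, $xx'$, $xx'x''$ on $X$ with the rooted trees $x$, $(x,x')$, $((x,x'),x'')$. With $V=\mathbb R^X$, these words form a basis of

$$\mathcal A=V\oplus V^{\otimes2}\oplus V^{\otimes3}.$$

Multiply words by concatenation, setting words of length greater than 3 to zero. For $z\in\mathcal A$, let $z(w)$ be the coefficient of $w$, and let $\ell(z)$ be the component of $z$ in $V$.

Fix weights $f$. For a node $v$, let $y_v(w)$ be the total weight of the ways in which genes at the leaves of $w$ can join to form $w$ below $v$ and arrive at $v$ as one lineage. This defines $y_v\in\mathcal A$, and we put $\ell_v=\ell(y_v)$.

For a leaf, $y_x=x$. For any other node, the lineage arrives through some edge $e$, which it entered as one, two or three lineages. Writing $f_e(k)$ for the weight of the unique shape with $k\le3$ leaves, we get

$$
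y_v=\sum_{e\text{ directly below }v}\ \sum_{k=1}^3 f_e(k)\,y_{v(e)}\,\ell_{v(e)}^{\,k-1}. \tag{2}
$$

## 6 The Family property

For $z\in\mathcal A$ define

$$S(z)=\operatorname{span}\{z,\ z\ell(z),\ z\ell(z)^2\},\qquad \omega(z)=z\wedge z\ell(z)\wedge z\ell(z)^2,$$

and write $S_v=S(y_v)$.

**Definition 5.** Three distinct junctions $i,j,k$ have the *Family property* for $f$ if $\omega(y_i)\wedge\omega(y_j)\wedge\omega(y_k)=0$.

**Proposition 2.** *For all weights, $S_v\subseteq S_{\rho(v)}$ for every node $v$, and every family has the Family property.*

*Proof.* An element $z'\in S(z)$ has the form $z\,h(\ell(z))$ for a polynomial $h$. Then $\ell(z')=h(0)\ell(z)$, so $S(z')\subseteq S(z)$. The first claim follows from (2) by upward induction. If $v$ has children $u,u'$ in the reduced network, (2) now gives $y_v\in S_u+S_{u'}$. The nine vectors in the wedge product are therefore dependent. $\Box$

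For the rest of this section and the next, fix $\mathcal N$. Number its junctions $1,\dots,s$, with the taxa first and every junction after its children. Then $\rho(r)=s$.

**Proposition 3.** *There are positive $\beta_e$ such that, for coalescent weights on $\mathcal N$, the vectors $\ell_1,\dots,\ell_s$ are pairwise nonproportional. For these $\beta_e$, if $i<j<k$ do not form a family, then $\omega(y_i)\wedge\omega(y_j)\wedge\omega(y_k)$ is a nonzero polynomial in the $t_e$.*

*Proof.* The vectors $\ell_v$ do not depend on $t$, and $\ell_v$ is a positive multiple of $\ell_{\rho(v)}$. Set $\beta_e=1$ on edges directly below nonjunctions, and treat the junctions in order. A nonleaf junction has $\ell_k=\beta_e\ell_{v(e)}+\beta_{e'}\ell_{v(e')}$, and the two vectors on the right are independent by induction. All but finitely many ratios $\beta_e/\beta_{e'}$ make $\ell_k$ nonproportional to every earlier vector.

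If $k$ is a leaf, then so are $i$ and $j$, and the nine vectors are distinct words. Otherwise some edge $e$ directly below $k$ has a color other than $i,j$. Put $\mu=\ell_{v(e)}$, so that $\mu,\ell_i,\ell_j,\ell_k$ are pairwise nonproportional. Set $t_e=1$, and set $t=0$ on all other nonroot edges. Since $k$ is below neither $i$ nor $j$,

$$y_i=\ell_i,\qquad y_j=\ell_j,\qquad y_k=\ell_k+\beta_e\left(\mu^2+\tfrac12\mu^3\right).$$

Suppose that

$$\sum_{u\in\{i,j,k\}}\left(b_uy_u+b'_uy_u\ell_u+b''_u\ell_u^3\right)=0.$$

In degree 3, all terms are symmetric tensors except $b'_k\beta_e\,\mu^2\ell_k$. The tensor $\mu^2\ell_k$ is not symmetric, so $b'_k=0$.

The squares of three pairwise nonproportional vectors are independent, as are their cubes: apply a product of linear forms that vanishes on two of the vectors but not the third. Degree 2 therefore gives $b_k=b'_i=b'_j=0$. Degree 1 then gives $b_i=b_j=0$, and degree 3 gives $b''_i=b''_j=b''_k=0$. $\Box$

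Fix these $\beta_e$. For a leaf $i$ let $X_i=\{i\}$, and for any other junction let $X_i$ consist of two taxa below it. Define a polynomial on $\mathcal A^s$ by

$$
p(z_1,\dots,z_s)=\prod_{i}\prod_{x\in X_i}z_i(x)\ \prod_{i<j}\varphi_{ij}\big(\ell(z_i)\wedge\ell(z_j)\big)\prod_{\substack{i<j<k\\ \text{not a family}}}\psi_{ijk}\big(\omega(z_i)\wedge\omega(z_j)\wedge\omega(z_k)\big).
$$

By Proposition 3 we can, and do, choose the linear forms $\varphi_{ij}$ and $\psi_{ijk}$ so that $p(y_1,\dots,y_s)$ is a nonzero polynomial in $t$. By Lemma 1, it involves only edges of color less than $s$.

**Lemma 5.** *Let $\mathcal N'$ have at most $s$ junctions, with $\mathcal R(\mathcal N')\ne\mathcal R(\mathcal N)$. Let $y'_v$ be its vectors for arbitrary weights. Then $p(y'_{\pi(1)},\dots,y'_{\pi(s)})=0$ for every map $\pi$ from $\{1,\dots,s\}$ to the junctions of $\mathcal N'$.*

*Proof.* Suppose the value is nonzero. The factors $\varphi_{ij}$ show that $\pi$ is injective, and hence bijective. The factors $z_i(x)$ show that nonleaves map to nonleaves. By counting, leaves map to leaves, and the same factors show that $\pi$ fixes $X$. By Proposition 2 and the factors $\psi_{ijk}$, every family of $\mathcal N'$ is the image of a family of $\mathcal N$. This contradicts Lemma 2. $\Box$

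The degree of $p$ in $z_i$ is

$$d_i\le 2+(s-1)+6\tbinom{s-1}2=3s^2-8s+7.$$

Give each occurrence of $z_i$ its own variable, replacing each $\omega(z)$ by

$$z^{(1)}\wedge z^{(2)}\ell(z^{(3)})\wedge z^{(4)}\ell(z^{(5)})\ell(z^{(6)}).$$

This yields a multilinear form $\tilde p$ with $s$ groups of arguments, the $i$th of size $d_i$. Suppose each argument in group $i$ lies in $S(z_i)$, and write it as $z_i\,h(\ell(z_i))$ with its own polynomial $h$. Since $z\ell(z)^3=0$, the three factors of the wedge above are triangular combinations of $z_i$, $z_i\ell(z_i)$, $z_i\ell(z_i)^2$. Hence

$$
\tilde p=p(z_1,\dots,z_s)\prod_{\text{arguments}}h(0). \tag{3}
$$

## 7 Identifying networks

It remains to turn $p$ into a linear function of concordance factors. A long path in a gene tree can change color only a few times. The small subtrees attached along a stretch of color $v$ will supply arguments from $S_v$.

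### 7.1 The gene trees

Choose linear forms $\alpha_1,\dots,\alpha_s$ on $V$ such that $\alpha_j(\ell_i)=0$ exactly when $i=j$. Let $K=2s^2$.

We build an unrooted tree from $s$ paths, called *spines*. A *slot* at a spine vertex consists of an edge leaving the spine and a rooted tree attached to its other end. That tree is specified by a word of length at most 3. A *guard* is a slot marked by one of the $\alpha_j$. A *block* $\mathcal B_{ik}$ is a run of $d_i$ consecutive slots.

For $i<s$, spine $i$ begins with a leaf labeled by a taxon of $X_i$. Its subsequent vertices carry, in order,

$$\alpha_1,\dots,\alpha_{i-1},\quad \mathcal B_{i1},\dots,\mathcal B_{iK},\quad \alpha_{i+1},\dots,\alpha_s.$$

Spine $s$ has a leaf at each end, labeled by any fixed taxon. Between them come

$$\alpha_1,\dots,\alpha_{s-1},\quad \mathcal B_{s1},\dots,\mathcal B_{sK},\quad o_1,\dots,o_{s-1},\quad \alpha_{s-1},\dots,\alpha_1.$$

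The vertex $o_i$ has no slot and is joined by an edge to the last vertex of spine $i$.

Filling the slots with words $\mathbf w=(w_j)$ gives an unrooted binary tree $T(\mathbf w)$. Its number of leaves is at most

$$3\Big(K\sum_i d_i+s^2-1\Big)+s+1\le18s^5.$$

Define a multilinear form, with one argument $z_j\in\mathcal A$ for each slot $j$, by

$$\Phi(\mathbf z)=\prod_{k=1}^K\tilde p\big(\mathbf z|_{\mathcal B_{1k}},\dots,\mathbf z|_{\mathcal B_{sk}}\big)\prod_{\text{guards }j}\alpha^{(j)}\big(\ell(z_j)\big),$$

where $\alpha^{(j)}$ is the mark of $j$. Expand $\Phi(\mathbf z)=\sum_{\mathbf w}\xi_{\mathbf w}\prod_jz_j(w_j)$, and set

$$\Lambda=\sum_{\mathbf w}\xi_{\mathbf w}\,CF_{T(\mathbf w)}.$$

Consider a history, on any network, with unrooted gene tree $T(\mathbf w)$. Its coalescences are the internal vertices of $T(\mathbf w)$ and the *gene root*, which subdivides an edge. Give each coalescence the color of the network edge in which it occurs. Let $e_j$ be the network edge containing the spine vertex of slot $j$. Call $j$ *exceptional* if the gene root lies in slot $j$ but does not occur in $e_j$. At most one slot is exceptional.

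In a nonexceptional slot, the coalescences occurring in $e_j$ form a connected piece together with the spine vertex, and the others occur lower in the network. From this piece hang $k_j\in\{1,2,3\}$ subtrees. In these three cases they are, respectively:

- the whole of $w_j$;
- $w_j$ without its last letter, and that letter;
- the three letters of $w_j$.

Each arrives at $v(e_j)$ as one lineage. Deleting the histories of these subtrees leaves a *trimmed history* $H^\circ$. It records the numbers $k_j$ and the word in the exceptional slot, if there is one, but no other word. Its weight $f(H^\circ)$ is the product of the weights of the trees that remain in its forests.

**Lemma 6.** *For any weights on any network on $X$,*

$$\Lambda[f]=\sum_{H^\circ}f(H^\circ)\,\Phi(\mathbf z), \tag{4}$$

*where $z_j=y_{v(e_j)}\ell_{v(e_j)}^{\,k_j-1}$ for a nonexceptional slot and $z_j=w_j$ for an exceptional one. In particular, if the spine vertex of a nonexceptional slot $j$ has color $u$, then $z_j\in S_u$.*

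*Proof.* Given $H^\circ$ and $\mathbf w$, the deleted histories can be chosen independently, and weights multiply. By the definition of $y_v$, their total weight in slot $j$ is $z_j(w_j)$. Thus

$$W_f(T(\mathbf w))=\sum_{H^\circ}f(H^\circ)\prod_jz_j(w_j).$$

Multiplying by $\xi_{\mathbf w}$ and summing gives (4). The last claim follows from Proposition 2. $\Box$

### 7.2 Vanishing and nonvanishing

**Lemma 7.** *If $\mathcal N'$ has at most $s$ junctions and $\mathcal R(\mathcal N')\ne\mathcal R(\mathcal N)$, then $\Lambda[f]=0$ for all weights on $\mathcal N'$.*

*Proof.* Fix a trimmed history. A spine first approaches the gene root and then moves away from it, where either part may be empty. By Lemma 1, its color changes at most $2(s-1)$ times. So at most $2s(s-1)$ blocks have spine vertices of more than one color, and at most one block contains an exceptional slot.

Since $K>2s(s-1)+1$, there is a $k$ for which each $\mathcal B_{ik}$ has a single color $\pi(i)$ and no exceptional slot. By Lemma 6 and (3), the $k$th factor of $\Phi$ is a multiple of $p(y'_{\pi(1)},\dots,y'_{\pi(s)})$. This is zero by Lemma 5, so every term of (4) vanishes. $\Box$

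**Lemma 8.** *There are coalescent weights on $\mathcal N$ with $\Lambda[f]\ne0$.*

*Proof.* Keep the chosen $\beta_e$. Set $t_e=0$ on nonroot edges of color $s$, and regard $t_e$ as a variable on edges of smaller color. We first locate the blocks in a nonzero term of (4), and then factor the sum.

In a nonzero term, every coalescence of color $s$ occurs in the root edge. The vertex of a nonexceptional guard $\alpha_j$ cannot have color $j$, since $\alpha_j(\ell_j)=0$. Also, colors do not decrease along a path toward the gene root. Induction along such a path gives two rules for nonexceptional guards.

- (a) If the path passes $\alpha_1,\dots,\alpha_{i-1}$ in order, its color is at least $i$ from the last of them onward.
- (b) If the path passes $\alpha_{i+1},\dots,\alpha_s$ in order, its color is at most $i$ up to the first of them.

Let $q$ be the point of spine $s$ nearest the gene root. At least one of the paths from the ends of this spine to $q$ passes all $s-1$ guards at its end before reaching $q$. Those guards are nonexceptional. Every vertex between the two runs of guards lies on such a path, after its guards. By (a), all these vertices occur in the root edge, as does the entire path from $q$ to the gene root.

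If the gene root lies in a slot, the spine vertex of that slot is on this last path. Hence no slot is exceptional. For $i<s$, the last vertex of spine $i$ carries $\alpha_s$, so it does not have color $s$ and is not on that path. Therefore spine $i$, with its slots, is a clade that arrives at $r$ as a single lineage. By (a) and (b), its blocks have color $i$.

We may now restrict (4) to trimmed histories with these properties. By (3),

$$\Phi(\mathbf z)=p(y_1,\dots,y_s)^K\prod_j\theta_j.$$

Here $\theta_j=\alpha^{(j)}(\ell(z_j))$ for a guard, while for a block slot on spine $i$ it is defined by $\ell(z_j)=\theta_j\ell_i$. These numbers do not depend on $t$, and they vanish unless $k_j=1$.

Such a trimmed history consists of $s$ independently chosen parts. For $i<s$, part $i$ is the history of spine $i$ until it arrives at $r$. Part $s$ is the remainder. Weights multiply over the parts, so

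$$\Lambda[f]=p(y_1,\dots,y_s)^K\,\Gamma_1(t)\cdots\Gamma_s(t),$$

where $\Gamma_i$ sums, over the choices of part $i$, its weight times its factors $\theta_j$.

To see that $\Gamma_i\ne0$ for $i<s$, let $e$ be the edge directly above junction $i$. Set $t_e=1$ and all other variables to zero. Only parts with every coalescence in $e$ and every $k_j=1$ contribute. Such parts exist, since the initial leaf of the spine lies in $X_i$. Each has positive weight and the same factor $\prod_{j\ne i}\alpha_j(\ell_i)\ne0$.

For $\Gamma_s$, set all variables to zero. The contributing parts have every coalescence in the root edge and every $k_j=1$. They have positive weights and a common factor $\prod_j\theta_j$, which is nonzero because $\ell_r$ is a positive multiple of $\ell_s$.

Thus $\Lambda[f]$ is a product of nonzero polynomials in $t$. $\Box$

### 7.3 The main result

**Theorem 1.** *Let $\mathcal N$ be any network on $X$, with $s$ junctions. There is a linear function $\Lambda_{\mathcal N}$ of the unrooted gene tree probabilities for one sample of at most $18s^5$ genes with the following properties.*

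1. *$\Lambda_{\mathcal N}=0$ under every exchangeable model on every network $\mathcal N'$ with at most $s$ junctions and $\mathcal R(\mathcal N')\ne\mathcal R(\mathcal N)$.*
2. *$\Lambda_{\mathcal N}\ne0$ for generic parameters of the NMSC on $\mathcal N$, with any given locus effects.*

*Consequently, if $m\ge18s^5$ and $P\in\mathcal C_m(\mathcal N)$ satisfies $\Lambda_{\mathcal N}(P)\ne0$, then $\mathcal R(\mathcal N)$ is the unique reduced network with the fewest nodes on which an exchangeable model produces $P$.*

*Proof.* By Lemma 8, some homogeneous part of $\Lambda$ is nonzero for some coalescent weights on $\mathcal N$. Take this part as $\Lambda_{\mathcal N}$. Lemmas 7 and 4(1) give property 1, and Lemma 4(2) gives property 2. The last statement follows from property 1, Lemma 3 and Proposition 1. $\Box$

Call $P\in\mathcal C_m(\mathcal N)$ *generic* if $\Lambda_{\mathcal N}(P)\ne0$. By property 2, the remaining distributions lie in a lower-dimensional slice of this polytope.

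**Corollary 1.** *Let $\mathcal N$ and $\mathcal N'$ have at most $s$ junctions, and let $m\ge18s^5$.*

1. *$\mathcal C_m(\mathcal N)=\mathcal C_m(\mathcal N')$ if and only if $\mathcal R(\mathcal N)=\mathcal R(\mathcal N')$.*
2. *If a generic distribution on $\mathcal N$ equals a generic distribution on $\mathcal N'$, then $\mathcal R(\mathcal N)=\mathcal R(\mathcal N')$. If in addition neither network has a stack or a 2-cycle, then $\mathcal N=\mathcal N'$ as rooted networks.*

*Proof.* Apply Theorem 1 to whichever network has at least as many junctions as the other. Then use Proposition 1 for the converse in part 1, and Lemma 1(3) for the last claim. $\Box$

Networks without stacks or 2-cycles include all tree-child networks, and all level-1 networks without 2-cycles. The rule in Theorem 1 requires no knowledge of the locus effects or of the coalescent process. Genericity cannot be omitted, because an exchangeable model may send no lineages along some hybrid edge.

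## 8 Further results on small samples

### 8.1 The number of genes

We do not know the best exponent in Theorem 1. On a fixed taxon set, however, every network requires a sample that grows at least like $\sqrt s$.

**Proposition 4.** *For each $m$ there is a network $\mathcal U$ on $X$, with fewer than $2(nm)^2$ junctions, such that $\mathcal C_m(\mathcal N)\subseteq\mathcal C_m(\mathcal U)$ for every network $\mathcal N$ on $X$.*

*Proof.* Let $M=nm$. For $j=1,\dots,M-1$, add a binary tree $U_j$ with a new root $v_j$ and leaves $X\cup\{v_1,\dots,v_{j-1}\}$. The resulting graph has $n+\sum_j(n+j-2)<2M^2$ nodes. It is the reduction of a network $\mathcal U$, obtained by resolving multiple parents with hybrid nodes. By Proposition 1 we may work on the reduction.

Given a rooted gene tree on the sample, number its coalescences $1,\dots,M-1$, children first. Send the two lineages of coalescence $j$ through $U_j$ to $v_j$. Join them in the edge leading from $v_j$ into $U_k$, where $k$ is the parent of $j$, or in the root edge if $j=M-1$.

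Every gluing of this plan yields the same tree up to permutations of genes within taxa. The plan therefore gives the uniform distribution on these relabelings. Every exchangeable model gives a mixture of such distributions. $\Box$

Thus, if $s\ge2(nm)^2$, a smaller network reproduces every distribution in $\mathcal C_m(\mathcal N)$.

### 8.2 One gene per taxon

Let $A=\{a_1,\dots,a_k\}$ and $B=\{b_1,\dots,b_k\}$ be disjoint sets of taxa, with $k\ge2$. For an unrooted binary tree $T$ on $A\cup B$, put $\varepsilon(T)=\operatorname{sgn}\pi$ if the paths from $a_i$ to $b_{\pi(i)}$ are pairwise disjoint for some permutation $\pi$. Otherwise put $\varepsilon(T)=0$. The proof below shows that $\pi$ is unique. Define

$$\Delta_{A,B}=\sum_T\varepsilon(T)\,CF_T.$$

For $k=2$ this is $CF_{a_1b_1|a_2b_2}-CF_{a_1b_2|a_2b_1}$, the difference used to detect cycles in [6] and blobs in [3].

Following [19], a *trek* from $A$ to $B$ is a pair of directed paths with a common initial node, its *top*. Its left side ends in $A$ and its right side in $B$. A system of treks has a *sided intersection* if two left sides, or two right sides, share a node.

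**Theorem 2.** *Let $\mathcal N$ be any network. If every system of $k$ treks from $A$ to $B$ has a sided intersection, then $\Delta_{A,B}=0$ under every exchangeable model on $\mathcal N$. Otherwise $\Delta_{A,B}\ne0$ for generic parameters of the NMSC on $\mathcal N$, with any given locus effects.*

*Proof.* Define the *charge* of a lineage as its number of descendants in $A$ minus its number in $B$. If the disjoint paths exist, every charge is $0$ or $\pm1$, and the paths use exactly the edges of nonzero charge. So $\pi$ is unique. Conversely, if every charge is $0$ or $\pm1$, each internal vertex meets zero or two edges of nonzero charge. These edges form disjoint paths, rising from $A$ with charge $+1$ and descending to $B$ with charge $-1$. A charged lineage *carries* the leaf below it on its path.

We adapt the cancellation of Lindström, Gessel and Viennot [9, 12]. Call a history with $\varepsilon\ne0$ *crowded* if two lineages of the same nonzero charge arrive at some node. Fix an ordering of the nodes with children first. At the first such node, take the pair of this kind that carries the lexicographically first pair of leaves, and exchange their futures.

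This preserves the plan, all charges, and everything arriving at this and earlier nodes. It is therefore an involution. It composes $\pi$ with a transposition, so crowded histories cancel in $\Delta_{A,B}[f]$.

In an uncrowded history with $\varepsilon\ne0$, the path from $a_i$ to $b_{\pi(i)}$ has its highest coalescence in some edge $e$. The routes of its two halves form a trek with top $v(e)$, and these $k$ treks have no sided intersection. If no such system exists, then $\Delta_{A,B}[f]=0$ for all $f$, and Lemma 4(1) gives the first claim.

Now suppose such a system exists. Its tops $v_1,\dots,v_k$ are distinct. Number them so that none is above $v_k$, and extend both sides of that trek along one path to $r$. The new nodes belong to no other trek, so we may assume $v_k=r$. For $i<k$ choose an edge $e_i$ directly above $v_i$.

For coalescent weights, consider the coefficient of $t_{e_1}\cdots t_{e_{k-1}}$ in $\Delta_{A,B}[f]$. It comes from uncrowded histories with one coalescence in each $e_i$ and all others in the root edge. At most one lineage of each nonzero charge reaches $r$, so each of the $k-1$ lower coalescences joins a gene of $A$ to a gene of $B$. Such a history consists of the following independent choices:

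- a system $\mathcal P$ of node-disjoint directed paths from $\{v_1,\dots,v_k\}$ to $A$;
- a similar system $\mathcal Q$ to $B$;
- a route to $r$ for each of the $k-1$ lineages of charge zero;
- a rooted tree on the $k+1$ lineages in the root edge.

Every combination is uncrowded and has sign $\operatorname{sgn}\mathcal P\operatorname{sgn}\mathcal Q$, where the sign of a system is that of its matching. The coefficient is therefore

$$\Big(\sum_{\mathcal P}\operatorname{sgn}\mathcal P\prod_{e\in\mathcal P}\beta_e\Big)\Big(\sum_{\mathcal Q}\operatorname{sgn}\mathcal Q\prod_{e\in\mathcal Q}\beta_e\Big)$$

times a nonzero polynomial with nonnegative coefficients. Both sums are nonempty. Distinct systems of disjoint paths have distinct edge sets, so neither sum has any cancellation. Lemma 4(2) gives the second claim. $\Box$

For disjoint nonempty sets of taxa $Y$ and $Z$, let $\kappa(Y,Z)$ be the least value of $|C_Y|+|C_Z|$ over sets of nodes such that every trek from $Y$ to $Z$ meets $C_Y$ on its left side or $C_Z$ on its right side. By Menger's theorem, applied as in [19, Section 3.1], this is the largest number of treks from $Y$ to $Z$ with no sided intersection. Theorem 2 then gives the following.

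**Corollary 2.** *On any network, for generic parameters of the NMSC with locus effects, one gene per taxon identifies $\kappa(Y,Z)$ for all $Y$ and $Z$. It is the largest $k\ge2$ such that $\Delta_{A,B}\ne0$ for some $k$-element sets $A\subseteq Y$ and $B\subseteq Z$, and it is $1$ if there is no such $k$.*

A nonzero $\Delta_{A,B}$ implies $\kappa(Y,Z)\ge k$ under every exchangeable model, with no genericity assumption. It is a gene tree counterpart of the rank tests on allele frequencies that count streams of ancestry between two groups of populations [15].
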